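\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vex}{{\bm x}}
\newcommand{\vey}{{\bm y}}
\newcommand{\vez}{{\bm z}}
\newcommand{\vep}{{\bm p}}
\newcommand{\veq}{{\bm q}}
\newcommand{\ved}{{\bm d}}
\newcommand{\vezero}{{\bm 0}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\EQ}{EQ}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\NOT}{NOT}
\DeclareMathOperator{\MUX}{MUX}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
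\DeclareMathOperator{\rd}{read}

\title{Sequential or PPAD-Hard: A Dichotomy for Faithful Lipschitz Delegation Rules on Cumulative Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In fine-grained liquid democracy for cumulative ballots, a voter reserves part of her virtual coin for a bundle of candidates and lets a delegate decide how it is split. A delegation rule converts the delegate's split to the voter's budget, and resolving all delegations means finding a fixed point. We ask which rules allow this to be done efficiently.

We consider all rules that depend only on the budget and on the delegate's support for the bundle (listed in ballot order), are locally Lipschitz, and are \emph{faithful}: they copy the delegate when she spends exactly the voter's budget. A rule is \emph{sequential} if no candidate's share depends on the support for later candidates, or if none depends on the support for earlier ones. We prove that for every other rule in the class, finding an approximate fixed point is PPAD-hard. The number of candidates, the size of the coin and the error are constants depending on the rule. Sequential rules are resolvable in polynomial time, provided that they can be evaluated efficiently and have at most exponential Lipschitz constants. Hence, unless PPAD is easy, no neutral rule in the class is tractable, and the only tractable monotone ones are the two that serve the candidates one after another, in ballot order or in its reverse.
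\end{abstract}

\section{Introduction}

We first recall liquid democracy, its fine-grained form, and the model for cumulative ballots. We then state our results, relate them to earlier work, and outline the proof.

\paragraph{Liquid democracy (LD)}
Under \emph{liquid democracy}~\cite{BlumZuber}, a voter may hand her ballot to another voter, who may hand it on. As long as ballots travel whole, delegations are easy to resolve: one follows each chain and copies the ballot at its end, with some convention for cycles.

\paragraph{Fine-grained liquid democracy (FGLD)}
Brill and Talmon~\cite{BrillTalmon} proposed that different parts of a ballot may go to different delegates. The parts that come back need not form a valid ballot. They may violate transitivity in ordinal elections~\cite{BrillTalmon}, or a cost limit in knapsack voting~\cite{JainSornatTalmon}. Resolving delegations thus becomes an algorithmic problem, as it does for the logical delegations of Colley et al.~\cite{Colley}.

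\paragraph{FGLD for cumulative ballots (CBs)}
A \emph{cumulative ballot} divides a virtual coin among the candidates. In the model of K\"oppe, Kouteck\'y, Sornat and Talmon~\cite{KKST}, a voter partitions the candidates into bundles, assigns a budget to each, and delegates the division within each bundle. The delegate usually spends a different amount on that bundle, so her numbers have to be adjusted.

\begin{example}\label{ex:one}
A voter reserves $0.4$ for a park and a library, listed in this order. Her delegate gives them $[0.3,0.5]$. Scaling proportionally yields $[0.15,0.25]$. Cutting both entries by the same amount yields $[0.1,0.3]$. Serving the park first and leaving the rest to the library yields $[0.3,0.1]$. Had the voter reserved $0.8$, all three methods would have copied the delegate.
\end{example}

Since delegations may be cyclic, a resolution is a fixed point of all these adjustments. K\"oppe et al.\ set out to find a way of resolving delegations that respects the voters' intentions and is computationally efficient. They examined four versions of proportional scaling. For three of them they proved that a fixed point exists, and that it can be approximated in polynomial time when the numbers of voters and candidates are both fixed. They extended these results to broad classes of continuous best-response functions. For their preferred version they also found counterexamples to contraction, pseudo-monotonicity and uniqueness.

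This leaves a design question open. Is there \emph{any} reasonable adjustment under which large elections can be resolved efficiently? A hardness result for proportional scaling would not answer it, since the second method of Example~\ref{ex:one}, or one that nobody has written down, might do better.

\paragraph{Our results}
A \emph{rule} maps a budget and the delegate's support for a bundle, listed in ballot order, to a division of that budget. We require two things. The rule must be locally Lipschitz wherever the delegate's support is non-zero. It must also be \emph{faithful}, that is, copy the delegate when her total equals the budget. Faithfulness says exactly that the rule extends ordinary LD. We call such rules \emph{admissible}. A rule is \emph{sequential} if, reading the ballot in one fixed direction, it determines each candidate's share without looking ahead. We prove the following dichotomy.

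\begin{itemize}
\item For every admissible rule that is not sequential, finding an approximate fixed point is PPAD-hard. The number of candidates, the size of the coin and the error are constants that depend on the rule. For scale-invariant rules the coin can have size one (Theorem~\ref{thm:hard}).
\item For every sequential rule that can be evaluated efficiently and has at most exponential Lipschitz constants, an $\epsilon$-approximate fixed point can be found in time polynomial in the input size and $\log(1/\epsilon)$ (Theorem~\ref{thm:easy}).
\end{itemize}

This is an impossibility theorem of a kind familiar in social choice, with tractability as one of the axioms. Unless PPAD is easy, no admissible rule is both tractable and neutral. The only admissible rules that are tractable and monotone are the third method of Example~\ref{ex:one} and its mirror image (Corollary~\ref{cor:axioms}). We also obtain hardness for all four notions of~\cite{KKST}, with sufficiently large constant weights where the notion has weights (Corollary~\ref{cor:four}).

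\paragraph{Related work}
We know of no published lower bound for the model of~\cite{KKST}. Tyrovolas et al.~\cite{Tyrovolas} prove dichotomies for a different, discrete problem in LD, the optimal unravelling of ranked Boolean delegations. Closest in spirit is the work of Chen, Paparas and Yannakakis~\cite{CPY}, who ask for a dichotomy over families of utility functions in markets. They prove PPAD-hardness for non-monotone families, under mild technical conditions, when linear utilities are available as well. Ioannidis et al.~\cite{Ioannidis} prove PPAD-hardness for a class of payment schemes in financial networks that contain credit default swaps. In our setting no second ingredient is available, so every gadget has to be built from the unknown rule alone. Formally, our rules are close to rationing methods, among which priority rules are classical~\cite{Moulin}.

\paragraph{Technical overview}
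We reduce from the \textsc{Pure-Circuit} problem of Deligkas et al.~\cite{PureCircuit}. This requires Boolean gates that tolerate noise and meaningless inputs. The difficulty is that faithfulness prescribes the rule only on a hyperplane, where it does nothing. Elsewhere the rule need not be monotone or smooth.

We therefore study the functions obtained by nesting the rule. A connectedness argument shows that they can send any two points to any two positive values. Conservation of the budget then gives an exact equality test, and non-negativity gives a conjunction.

To remove noise we need a function with two attracting fixed points, and we find one by counting. There are $2^{2^N}$ Boolean functions of $N$ variables, and each is computed with a Lipschitz constant of only $2^{O(N)}$. So two of them can be made almost tangent at a common point, and the equality test applied to these two is almost flat there.

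All of this works for sequential rules too. Non-sequentiality enters only at the end: it lets a signal travel both up and down the ballot, so that gates can be wired in cycles.

\paragraph{Paper structure}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:rules} the classes of rules. Section~\ref{sec:gates} builds the gates. Section~\ref{sec:complexity} proves the dichotomy, and Section~\ref{sec:general} extends its hardness part.

\section{Formal Model}\label{sec:model}

We write $[k]=\{1,\dots,k\}$. For a non-negative vector $\vey$, the sum of its entries is $\|\vey\|_1$. Distances and Lipschitz constants refer to the norm $\|\cdot\|_\infty$.

An \emph{election} has a set $V$ of $n$ voters, a set $C$ of $m$ candidates listed in a \emph{ballot order}, and a rational \emph{coin} $W>0$. Each voter $v$ partitions $C$ into \emph{bundles} $S$ and gives them rational \emph{budgets} $b_{v,S}\ge0$ that sum to $W$. A bundle of size one is a direct vote. Every larger bundle has a positive budget and a \emph{delegate} $\delta(v,S)\ne v$. For $W=1$ this is the model of~\cite{KKST}. We let $W$ be part of the input because we do not assume that rules are scale-invariant.

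A \emph{solution} is a vector $\vex\in\R_{\ge0}^{V\times C}$ with $\|\vex_{v,S}\|_1=b_{v,S}$ for every voter $v$ and each of her bundles $S$. Here $\vex_{v,S}$ lists the entries $x_{v,c}$, $c\in S$, in ballot order.

A \emph{rule} $R$ assigns to every $k\ge2$, every $\vey\in\R_{\ge0}^k\setminus\{\vezero\}$ and every $b>0$ a vector
\[
R(\vey;b)=(R_1(\vey;b),\dots,R_k(\vey;b))\in\R_{\ge0}^k \quad\text{with}\quad \|R(\vey;b)\|_1=b .
\]
A solution $\vex$ is an \emph{$\epsilon$-solution} under $R$ if
\begin{equation}\label{eq:solution}
\bigl\|\vex_{v,S}-R(\vex_{\delta(v,S),S};b_{v,S})\bigr\|_\infty\le\epsilon
\end{equation}
for every delegated bundle with $\vex_{\delta(v,S),S}\ne\vezero$. This is the weak approximation used in~\cite{KKST}. For continuous rules a $0$-solution exists by Kakutani's theorem, as observed there for proportional scaling. Zero support never occurs in our hard instances, so the hardness results hold under any other convention for that case.

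\section{Delegation Rules}\label{sec:rules}

\subsection*{Admissible Rules}

A rule is \emph{faithful} if $R(\vey;\|\vey\|_1)=\vey$ for all $\vey\ne\vezero$. Equivalently, in every election, a voter who delegates her whole ballot is to receive her delegate's ballot. A rule is \emph{admissible} if it is faithful and, for each $k$, locally Lipschitz in $(\vey,b)$ on its domain.

Three further properties are optional. A rule is \emph{neutral} if permuting $\vey$ permutes $R(\vey;b)$ in the same way. It is \emph{monotone} if $R_i(\vey;b)$ is non-decreasing in $y_i$. It is \emph{scale-invariant} if $R(\lambda\vey;\lambda b)=\lambda R(\vey;b)$ for all $\lambda>0$.

The \emph{proportional rule} $R(\vey;b)=b\vey/\|\vey\|_1$ is admissible and has all three properties. So does the Euclidean projection onto the simplex of divisions of $b$, which is the second method of Example~\ref{ex:one}.

\subsection*{Sequential Rules}

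A rule is \emph{forward} if, for all $k$ and $i\in[k]$, the share $R_i(\vey;b)$ depends only on $b$ and $y_1,\dots,y_i$. It is \emph{backward} if this share always depends only on $b$ and $y_i,\dots,y_k$. It is \emph{sequential} if it is forward or backward.

\begin{observation}\label{obs:pairs}
If $R$ is faithful and $R_i(1,1;3)>1$ for $i=1,2$, then $R$ is not sequential, even when restricted to bundles of size two. This applies to every faithful neutral rule.
\end{observation}

\begin{proof}
Faithfulness gives $R_1(1,2;3)=R_2(2,1;3)=1$, so each share depends on the support for the other candidate. A neutral rule has $R_i(1,1;3)=3/2$.
\end{proof}

\subsection*{Priority Rules}

The \emph{forward priority rule} is defined by
\[
R_1(\vey;b)+\dots+R_i(\vey;b)=\min\{b,\ y_1+\dots+y_i\}\qquad(i<k).
\]
It copies the delegate until the budget runs out, and the last candidate receives whatever remains. The \emph{backward priority rule} is its mirror image. Both are admissible, monotone and sequential.

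\begin{proposition}\label{prop:priority}
The two priority rules are the only rules that are faithful, monotone and sequential.
\end{proposition}

\begin{proof}
By symmetry, let $R$ be forward, and let $i<k$. If $y_1+\dots+y_i\le b$, we can change the later entries so that $\|\vey\|_1=b$. Hence $R_l(\vey;b)=y_l$ for all $l\le i$.

Now suppose that $i<k$ is the first index with $y_1+\dots+y_i>b$, and put $r=b-\sum_{l<i}y_l$. Lowering $y_i$ to $r$ makes the $i$-th share equal to $r$, so $R_i(\vey;b)\ge r$ by monotonicity. The earlier shares sum to $b-r$. Thus $R_i(\vey;b)=r$, and the later shares are zero.
\end{proof}

\section{Computing with an Admissible Rule}\label{sec:gates}

Throughout this section, $R$ is an arbitrary admissible rule. A \emph{formula} is a variable, a non-negative real constant, or an expression
\[
R_i(g_1,\dots,g_k;b),
\]
where $k\in\{2,3,4\}$, $i\in[k]$, $b>0$, and $g_1,\dots,g_k$ are formulas \emph{of which at least one is a positive constant}. The last condition keeps the argument of $R$ away from $\vezero$. A formula therefore defines a non-negative function on all non-negative inputs, and this function is Lipschitz on compact sets. Formulas are closed under substitution.

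Let $X=[0,3]$, and represent the truth values by the numbers $\F=1$ and $\T=2$. A formula is \emph{bounded} if all its values lie in $X$. A formula in at most one variable is \emph{guarded} if it is not the variable itself and, in its tree, every occurrence of the variable has only constants as siblings. Guardedness will be used when we connect gates.

\subsection*{Interpolation}

\begin{lemma}\label{lem:interpolation}
For all distinct $p,q\ge0$ and all $s,t>0$ there is a guarded formula $g$ with $g(p)=s$ and $g(q)=t$. If $s,t<3$, then $g$ can also be chosen bounded.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of pairs $(g(p),g(q))$ over all guarded formulas $g$. Constants show that $\Gamma$ contains the diagonal of $\R_{\ge0}^2$. Let $\Gamma_0$ consist of the points joined to the diagonal by a path in $\Gamma$. Call $t>0$ \emph{free} if $\Gamma$ contains a neighbourhood of $(t,t)$. The free numbers form an open set, and our aim is to show that all positive numbers are free.

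\emph{Step 1: $\Gamma_0$ contains a pair $(s,t)$ with $s\ne t$ and $t>0$.}
Let $a=\max\{p,q\}$ and $b=p+q$. The vector $R(a,a;b)$ cannot equal both $R(p,q;b)=(p,q)$ and $R(q,p;b)=(q,p)$. So one of the maps $z\mapsto R(z,a;b)$ and $z\mapsto R(a,z;b)$ takes different values at $p$ and $q$. These values differ in both coordinates, as they have the same sum. A coordinate that is positive at $q$ gives a pair $(s,t)\in\Gamma$ with $s\ne t$ and $t>0$. Letting the budget decrease from $b$ to $0$ joins this pair to $(0,0)$ within $\Gamma$.

\emph{Step 2: vertical segments.}
For $s,t\ge0$ and $a>0$ put
\[
e_1(s,t,a)=R_1(a,t;s+a),\qquad e_2(s,t,a)=R_2(t,a;s+a).
\]
We claim that if $(s,t)\in\Gamma_0$ and $j\in\{1,2\}$, then $(a,a')\in\Gamma_0$ for every $a'$ between $a$ and $e_j(s,t,a)$.

Take a path $(s_\tau,t_\tau)$ in $\Gamma$ from the diagonal to $(s,t)$, and let $g_\tau$ realize its point at time $\tau$. The guarded formula $R_1(a,g_\tau;s_\tau+a)$ has value $a$ at $p$, by faithfulness. Its value at $q$ is $e_1(s_\tau,t_\tau,a)$, which moves continuously from $a$ to $e_1(s,t,a)$. Thus the whole vertical segment lies in $\Gamma$, and hence in $\Gamma_0$. The case $j=2$ is the same.

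For $a=t$ we have $e_1(s,t,t)+e_2(s,t,t)=s+t$. So if $s\neq t$ and $\sigma$ is the sign of $s-t$, then
\begin{equation}\label{eq:half}
\sigma\cdot(e_j(s,t,t)-t)\ge|s-t|/2\quad\text{for some } j\in\{1,2\}.
\end{equation}

\emph{Step 3: if $(s,t)$ is in the closure of $\Gamma_0$, $s\ne t$ and $t>0$, then $t$ is free.}
Take $\sigma$ and $j$ as in~\eqref{eq:half}. By continuity of $e_j$, there are $(s',t')\in\Gamma_0$ and $\eta\in(0,t/2)$ such that $\sigma\cdot(e_j(s',t',a)-a)\ge\eta$ whenever $|a-t|\le2\eta$. By Step~2,
\[
(a,a+\sigma r)\in\Gamma_0\qquad\text{for } |a-t|\le2\eta \text{ and } 0\le r\le\eta .
\]
In particular, $(a-\sigma\eta,a)\in\Gamma_0$ whenever $|a-t|\le\eta$. Applying Step~2 and~\eqref{eq:half} to this pair gives $(a,a-\sigma r)\in\Gamma_0$ for $0\le r\le\eta/2$. The two families of pairs cover a neighbourhood of $(t,t)$.

\emph{Step 4: amplification.}
For $0<r<a$, let $P(a,r)$ be the statement $\{a\}\times[a-r,a+r]\subseteq\Gamma$. We claim that $P(a,r)$ implies
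\begin{equation}\label{eq:shift}
\{a'\}\times[a-r,a+r]\subseteq\Gamma\qquad\text{whenever } |a'-a|\le r/4 .
\end{equation}
The vector $R(a,a,a,a;4a+\theta)$ equals $(a,a,a,a)$ at $\theta=0$. Its largest entry is at least $a+r/4$ at $\theta=r$, and its smallest entry is at most $a-r/4$ at $\theta=-r$. By continuity, there are $\theta\in[-r,r]$ and $i\in[4]$ with $R_i(a,a,a,a;4a+\theta)=a'$.

Given $z\in[-r,r]$, use $P(a,r)$ to choose guarded formulas $g_1,\dots,g_4$, all with value $a$ at $p$, as follows. The formula $g_i$ has value $a+z$ at $q$. One of the others is the constant $a$. The remaining two have value $a+(\theta-z)/2$ at $q$. The four values at $q$ sum to $4a+\theta$. Hence $R_i(g_1,\dots,g_4;4a+\theta)$ realizes the pair $(a',a+z)$, which proves~\eqref{eq:shift}.

Consequently, $P(a-r/4,r)$ and $P(a+r/4,r)$ together imply $P(a,5r/4)$. Let $I$ be a compact interval of free numbers. By compactness, $P(a,r)$ holds for all sufficiently short subintervals $[a-r,a+r]$ of $I$. Iterating the implication shows that it holds for all subintervals of $I$.

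\emph{Step 5: conclusion.}
By Steps~1 and~3, some number is free. Suppose that a component of the set of free numbers has an endpoint $t\in(0,\infty)$. Fix a small $r>0$, and slide an interval $[a-r,a+r]$ inside the component towards $t$. By Step~4, the pairs $(a,a\pm r)$ lie in $\Gamma_0$. So $(t+r,t)$ or $(t-r,t)$ is in the closure of $\Gamma_0$. By Step~3, $t$ is free, a contradiction.

Thus all positive numbers are free, and $P(a,r)$ holds whenever $0<r<a$. This gives $(s,t)\in\Gamma$ for $0<t\le s$. Exchanging the roles of $p$ and $q$ settles the case $s\le t$.

Finally, let $s,t<3$ and $0<a<3-\max\{s,t\}$. Let $g_1$ realize $(s,t)$ and let $g_2$ realize $(3-a-s,3-a-t)$. Then $R_1(g_1,g_2,a;3)$ is bounded and guarded, and realizes $(s,t)$.
\end{proof}

\subsection*{Exact Boolean Gates}

Fix an index $i$ with $R_i(1,1,1,1;5)>1$. Let $\Phi(u,v_1,v_2,v_3)=R_i(\vey;5)$, where $\vey$ has $u$ in position $i$ and $v_1,v_2,v_3$ in the other positions. Then
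\begin{equation}\label{eq:phi}
\omega:=\Phi(1,1,1,1)>1,\qquad\text{and}\qquad \Phi(u,v_1,v_2,v_3)=u \ \text{ if } u+v_1+v_2+v_3=5 .
\end{equation}

\begin{lemma}\label{lem:eq}
For all distinct $p,q\ge0$ there is a bounded formula $\EQ_{p,q}$ with $\EQ_{p,q}(p,q)=\T$ and $\EQ_{p,q}(z,z)=\F$ for all $z\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:interpolation}, choose $g_1,g_2$ such that $(g_1,g_2)$ equals $(1,2)$ at $p$ and $(2,1)$ at $q$. For $l\in[3]$ let $f_l(z)=R_l(g_1(z),g_2(z),1;4)$. These three functions sum to $4$ everywhere. They equal $(1,2,1)$ at $p$ and $(2,1,1)$ at $q$. By~\eqref{eq:phi}, the formula
\[
\Phi\bigl(1,f_1(z),f_2(z'),f_3(z)\bigr)
\]
has value $1$ whenever $z=z'$, and value $\omega$ at $(z,z')=(p,q)$. Compose it with a bounded formula that sends $1$ to $\F$ and $\omega$ to $\T$.
\end{proof}

The next proof extracts a conjunction from a double difference. This idea comes from the use of commutators in algebra~\cite{MaurerRhodes,FreeseMcKenzie}. The work lies in showing that the double difference does not vanish.

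\begin{lemma}\label{lem:and}
There is a bounded formula $\AND$ with $\AND(\T,\T)=\T$ and $\AND(\F,z)=\AND(z,\F)=\F$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Let $\Delta(u,w)=\Phi(u,1,w,1)-\Phi(u,2,w,1)$. By~\eqref{eq:phi}, $\Delta(1,1)=\omega-1>0$. Also $\Phi(0,1,3,1)=0$, and shares are non-negative, so $\Delta(0,3)\le0$. Hence $\Delta(u_0,w_0)=0$ for some $u_0,w_0\ge0$. Put
\[
K(u,w,t)=\EQ_{\omega,1}\bigl(\Phi(u,1,w,1),\ \Phi(u,t,w,1)\bigr).
\]
Recall that $\F=1$ and $\T=2$. We have $K(u,w,\F)=\F$ for all $u,w$, while $K(1,1,\T)=\T$ and $K(u_0,w_0,\T)=\F$. By continuity there are \emph{positive} $u_1,w_1$ with $\lambda:=K(u_1,w_1,\T)\ne\T$.

By Lemma~\ref{lem:interpolation}, choose $g_1,g_2$ such that $(g_1,g_2)$ equals $(1,1)$ at $\T$ and $(u_1,w_1)$ at $\F$. Let $H(s,t)=K(g_1(s),g_2(s),t)$, and define
\[
\AND(s,t)=\EQ_{\T,\lambda}\bigl(H(s,t),\ H(\F,t)\bigr).
\]
If $s=\F$, the two arguments coincide. If $t=\F$, both are $\F$. If $s=t=\T$, they are $\T$ and $\lambda$.
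\end{proof}

Lemma~\ref{lem:interpolation} gives a bounded formula $\NOT$ that exchanges $\F$ and $\T$. Define
\begin{align*}
\OR(s,t)&=\NOT(\AND(\NOT(s),\NOT(t))),\\
\MUX(s,z,z')&=\OR(\AND(s,z),\AND(\NOT(s),z')).
\end{align*}
Then $\OR(\F,\F)=\F$ and $\OR(\T,z)=\OR(z,\T)=\T$ for all $z\ge0$. Moreover,
\begin{equation}\label{eq:mux}
\MUX(\T,\beta,z)=\MUX(\F,z,\beta)=\beta\qquad\text{for all }\beta\in\{\F,\T\} \text{ and } z\ge0 .
\end{equation}

\subsection*{Removing Noise}

These gates are exact, but they may magnify errors. We need what von Neumann~\cite{vonNeumann} called a restoring organ.

\begin{lemma}\label{lem:restore}
There are a bounded formula $h$ and $\rho\in(0,1/2)$ such that $|h(z)-\beta|\le|z-\beta|/2$ whenever $\beta\in\{\F,\T\}$ and $|z-\beta|\le\rho$.
\end{lemma}

\begin{proof}
We first fix some constants. Let $L\ge1$ be a Lipschitz constant both for $\MUX$ on $X^3$ and for $\NOT\circ\EQ_{\T,\F}$ on $X^2$. By~\eqref{eq:mux}, there is an open interval $J\subset(0,3)$ around $\F$ such that
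\begin{equation}\label{eq:sweep}
\MUX(s,z,\F)<4/3\quad\text{and}\quad\MUX(s,z,\T)>5/3\qquad\text{for all } s\in J,\ z\in X .
\end{equation}
For a positive integer $M$, let $Q_M$ be the set of those $q\in J$ with the following property: for each $\beta\in\{\F,\T\}$, some bounded formula that is $M$-Lipschitz on $X$ sends $\F$ to $q$ and $\T$ to $\beta$. By Lemma~\ref{lem:interpolation}, the sets $Q_M$ cover $J$. Fix $M$ such that $Q=Q_M$ has positive outer Lebesgue measure. By Fubini's theorem and induction, no Cartesian power of $Q$ is contained in a null set.

\emph{Many formulas with a small Lipschitz constant.}
Let $N$ be a large integer, and put $\Lambda=L^{N+1}$. Every function $\varphi\colon\{\F,\T\}^N\to\{\F,\T\}$ is computed on Boolean inputs by a decision tree $B_\varphi$ of depth $N$, with $\MUX$ at its inner vertices and the constants $\F,\T$ at its leaves. This bounded formula is $L^N$-Lipschitz on $X^N$. For $\vez=(z_0,\dots,z_N)$ put
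\[
\Psi_\varphi(\vez,\theta)=\MUX\bigl(z_0,B_\varphi(z_1,\dots,z_N),\theta\bigr).
\]
This formula is $\Lambda$-Lipschitz on $X^{N+2}$.

\emph{A common value at a common point of differentiability.}
By the theorems of Rademacher and Fubini, almost every $\veq\in J^{N+1}$ has the property that each $\Psi_\varphi$ is differentiable at $(\veq,\theta)$ for almost every $\theta\in[\F,\T]$. Choose such a point $\veq=(q_0,\dots,q_N)$ in $Q^{N+1}$.

For each $\varphi$, the Lipschitz map $\theta\mapsto\Psi_\varphi(\veq,\theta)$ sends the exceptional values of $\theta$ to a null set. Choose $\ell\in(4/3,5/3)$ outside these finitely many null sets. By~\eqref{eq:sweep}, there is $\theta_\varphi\in[\F,\T]$ with $\Psi_\varphi(\veq,\theta_\varphi)=\ell$, and $\theta_\varphi$ is not exceptional. So the formula $D_\varphi(\vez)=\Psi_\varphi(\vez,\theta_\varphi)$ is differentiable at $\veq$, and
\[
D_\varphi(\veq)=\ell,\qquad \nabla D_\varphi(\veq)\in[-\Lambda,\Lambda]^{N+1},\qquad D_\varphi(\T,\vep)=\varphi(\vep)\ \text{ for }\vep\in\{\F,\T\}^N .
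\]
The last equality follows from~\eqref{eq:mux}.

\emph{Counting.}
Divide each side of $[-\Lambda,\Lambda]^{N+1}$ into $2^{N^2}$ equal parts. For large $N$, there are fewer than $2^{2^N}$ cells. So there are $\varphi\ne\psi$ with
\[
\|\nabla D_\varphi(\veq)-\nabla D_\psi(\veq)\|_\infty\le 2\Lambda\,2^{-N^2}.
\]
After exchanging them if necessary, $\varphi(\vep)=\T$ and $\psi(\vep)=\F$ for some $\vep$. Since $\veq\in Q^{N+1}$, there is a tuple $\alpha$ of bounded formulas, each $M$-Lipschitz on $X$, with $\alpha(\F)=\veq$ and $\alpha(\T)=(\T,\vep)$. Define
\[
f(z)=\NOT\Bigl(\EQ_{\T,\F}\bigl(D_\varphi(\alpha(z)),\ D_\psi(\alpha(z))\bigr)\Bigr).
\]
Then $f(\F)=\T$, $f(\T)=\F$, and $f$ is $LM\Lambda$-Lipschitz on $X$. The function $\NOT\circ\EQ_{\T,\F}$ equals $\T$ on the entire diagonal. Hence, as $z\to\F$,
\[
|f(z)-\T|\le L\,\bigl|(D_\varphi-D_\psi)(\alpha(z))\bigr|\le\bigl(2(N+1)LM\Lambda\,2^{-N^2}+o(1)\bigr)\,|z-\F| .
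\]
Let $h=f\circ f$. Near either truth value, one of the two applications of $f$ takes place near $\F$. So for both $\beta\in\{\F,\T\}$, as $z\to\beta$,
\[
|h(z)-\beta|\le\bigl(2(N+1)(LM\Lambda)^2\,2^{-N^2}+o(1)\bigr)\,|z-\beta| .
\]
The numbers $L$ and $M$ do not depend on $N$, and $\Lambda=L^{N+1}$. Fix $N$ so large that the constant is below $1/2$, and then take $\rho$ small enough.
\end{proof}

From now on, let $U_\beta=[\beta-\rho,\beta+\rho]$ for $\beta\in\{\F,\T\}$. These two intervals are disjoint.

\begin{lemma}\label{lem:gates}
Let $\eta>0$, and write $s\approx t$ for $|s-t|\le\eta$. There are bounded formulas $G_0,G_1,G_2$ such that, for all $z,z'\in X$:
\begin{enumerate}
\item[(a)] $G_0(z,z')\approx\F$ if $z,z'\in U_\T$, and $G_0(z,z')\approx\T$ if $z\in U_\F$ or $z'\in U_\F$;
\item[(b)] $G_1(z)\approx\beta$ and $G_2(z)\approx\beta$ if $z\in U_\beta$;
\item[(c)] $G_1(z)\approx\F$ or $G_2(z)\approx\T$.
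\end{enumerate}
\end{lemma}

\begin{proof}
The iterate $h^j$ maps $U_\beta$ to within $2^{-j}\rho$ of $\beta$. By Lemma~\ref{lem:and} and uniform continuity on $X^2$, the formula $G_0(z,z')=\NOT(\AND(h^j(z),h^j(z')))$ satisfies~(a) for large $j$.

For $q\in X\setminus\{\T\}$, let $\alpha_q$ be a formula that sends $q$ to $\F$ and fixes $\T$, and put $g_q(z)=\AND(z,\alpha_q(z))$. Then $g_q$ fixes $\F$ and $\T$, and $g_q(q)=\F$. So the preimages under the maps $g_q$ of the interior of $U_\F\cup U_\T$ form an open cover of $X$. Take a finite subcover, indexed by $q_1,\dots,q_r$.

Let $f_l=g_{q_l}\circ h^{j'}$, where $j'\ge1$ is so large that $f_l(U_\beta)\subseteq U_\beta$ for all $l$ and $\beta$. For every $z\in X$ we have $h^{j'}(z)\in X$, so some $f_l(z)$ lies in $U_\F\cup U_\T$. Let $G_1$ be the iterated $\AND$, and $G_2$ the iterated $\OR$, of
\[
h^j(f_1(z)),\ \dots,\ h^j(f_r(z)).
\]
For large $j$, uniform continuity on $X^r$ gives~(b). It also gives $G_1(z)\approx\F$ if some $f_l(z)\in U_\F$, and $G_2(z)\approx\T$ if some $f_l(z)\in U_\T$. This proves~(c).
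\end{proof}

\section{Complexity of Finding Solutions}\label{sec:complexity}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. Cycles are allowed. The task is to assign $\F$, $\T$ or $\bot$ to every node so that all gates are satisfied.
\begin{itemize}
\item A NAND gate has two inputs and one output. If both inputs are $\T$, the output must be $\F$. If some input is $\F$, the output must be $\T$.
\item A PURIFY gate has one input and two outputs. At least one output must differ from $\bot$. If the input differs from $\bot$, both outputs must equal it.
\end{itemize}

\begin{proposition}[{\cite{PureCircuit}; stated in this form in~\cite[Theorem~2.1]{FisherPCP}}]\label{prop:pure}
\textsc{Pure-Circuit} is PPAD-complete, even if every node is an input of exactly one gate.
\end{proposition}

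\subsection*{Rules That Are Not Sequential}

If a rule is not sequential, then neither is its restriction to bundles of some bounded size.

\begin{theorem}\label{thm:hard}
Let $R$ be an admissible rule whose restriction to bundles of size at most $k_0$ is not sequential, where $k_0\ge4$. There are constants $m,W,\epsilon,\gamma>0$, depending on $R$, such that finding an $\epsilon$-solution is PPAD-hard for elections with $m$ candidates, coin $W$ and bundles of size at most $k_0$.

In the hard elections, one candidate belongs to no delegated bundle, and every solution satisfies $\|\vex_{\delta(v,S),S}\|_1\ge\gamma$ for all delegated bundles. If $R$ is scale-invariant, one can take $W=1$.
\end{theorem}

\begin{proof}
We first prepare finitely many trees that depend only on $R$, and then assemble copies of them into an election.

\emph{Channels.}
Since $R$ is not forward on bundles of size at most $k_0$, some $R_i(\cdot\,;b)$ takes different values at two vectors of length at most $k_0$ that agree in their first $i$ entries. By continuity, we may take all their entries positive. Changing one entry at a time, we may also assume that they differ in a single position $j>i$, where they have entries $a$ and $a'$. Let $\kappa_\downarrow(z)$ be $R_i(\cdot\,;b)$ with $z$ in position $j$ and the common positive constants elsewhere. Then $\kappa_\downarrow(a)\ne\kappa_\downarrow(a')$. We call $\kappa_\downarrow$ a \emph{channel}, with input position $j$ and output position $i$.

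By Lemma~\ref{lem:interpolation}, there is a guarded formula $\enc_\downarrow$ that sends $\F,\T$ to $a,a'$. There is also a bounded guarded formula $\dec_\downarrow$ that sends $\kappa_\downarrow(a),\kappa_\downarrow(a')$ to $\F,\T$. Since $R$ is not backward, we obtain $\kappa_\uparrow,\enc_\uparrow,\dec_\uparrow$ in the same way, now with $j<i$.

For $\tau\in\{\uparrow,\downarrow\}$ let $\rd_\tau=\dec_\tau\circ\kappa_\tau$. This function takes values in $X$, and $\rd_\tau\circ\enc_\tau$ fixes $\F$ and $\T$. Choose $\eta>0$ such that, for both $\tau$ and both $\beta\in\{\F,\T\}$,
\begin{equation}\label{eq:wire}
|z-\beta|\le\eta\quad\Longrightarrow\quad|\rd_\tau(\enc_\tau(z))-\beta|\le\rho/2 .
\end{equation}

\emph{Trees.}
Take $G_0,G_1,G_2$ from Lemma~\ref{lem:gates} for this $\eta$. Consider the finitely many trees
\begin{equation}\label{eq:trees}
\enc_\tau\bigl(G_0(\rd_\sigma(z),\rd_{\sigma'}(z'))\bigr),\qquad \enc_\tau\bigl(G_l(\rd_\sigma(z))\bigr)\quad(l=1,2),
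\end{equation}
where $\sigma,\sigma',\tau\in\{\uparrow,\downarrow\}$. Each inner vertex $\nu$ applies one coordinate of $R$ with some budget $b_\nu$, and has a positive constant among its children. Variables occur only as children of channel vertices. By guardedness, a channel vertex has only constants as siblings, and the root is an inner vertex that is not a channel. Let $B$ exceed all root budgets.

A \emph{noisy evaluation} of a tree may change every non-constant argument and every result of an inner vertex by at most $\epsilon$, keeping them non-negative. The rule is uniformly continuous in $(\vey,b)$ on compact subsets of its domain. So, by induction on the depth, we can replace all constants and budgets by nearby rationals and fix a rational $\epsilon>0$ with the following property.
\begin{itemize}
\item[$(*)$] For all inputs in $[0,B]$, let $t$ be the value of a tree in~\eqref{eq:trees}, and let $t'$ result from a noisy evaluation of its rational version. Then $|\rd_\tau(t)-\rd_\tau(t')|\le\rho/2$.
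\end{itemize}
Here $\rd_\tau$ is the original function. In the replacement, we keep positive numbers positive and root budgets below $B$. The rational trees are fixed finite objects, so they can be built into the reduction.

\emph{Candidates.}
There are four \emph{palettes} $P_1,\dots,P_4$, and all of $P_l$ precedes all of $P_{l+1}$ on the ballot. Each palette has as many candidates as the largest number of leaves in a tree. We insert $k_0$ \emph{spare} candidates before each palette candidate and after the last one. Finally, we add one \emph{dump} candidate.

Take an instance as in Proposition~\ref{prop:pure}. Each node joins two different gates, its producer and its consumer, and each gate is joined to at most three others. Colour the gates greedily with $1,\dots,4$ so that joined gates have different colours. Set $\tau(u)={\uparrow}$ if the producer of node $u$ has a smaller colour than its consumer, and $\tau(u)={\downarrow}$ otherwise.

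For each node $w$, take a new copy of a rational tree from~\eqref{eq:trees}. Use $G_0$ for the output of a NAND gate, and $G_1,G_2$ for the two outputs of a PURIFY gate. The direction $\tau$ is $\tau(w)$, and $\sigma,\sigma'$ are the directions of the gate's inputs. We now give every vertex $\nu$ a candidate $c(\nu)$, so that the children of each inner vertex receive candidates in increasing ballot order.

First regard the channel vertices as leaves. Give the leaves of the tree of $w$, from left to right, increasing candidates from the palette of the producer of $w$. A vertex that applies $R_i$ inherits the candidate of its $i$-th child.

Next consider a channel vertex $\nu$ that reads node $u$, with input position $j$ and output position $i$. Identify its $j$-th child with the root of the tree of $u$. Give its $i$-th child, which is a constant, the candidate $c(\nu)$. By the definition of $\tau(u)$, these two candidates are in the correct order. Give the other children spare candidates in the correct order.

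For every inner vertex $\nu$, let $S_\nu$ be the set of the candidates of its children. If $\nu$ applies $R_i$, then $c(\nu)$ is the $i$-th member of $S_\nu$.

\emph{Voters.}
Every inner vertex $\nu$ has two voters, a \emph{collector} and an \emph{evaluator}.
\begin{itemize}
\item The evaluator delegates $S_\nu$, with budget $b_\nu$, to the collector.
\item For every constant child $\mu$, the collector gives that constant directly to $c(\mu)$. For every other child $\mu$, she delegates $S_\mu$, with budget $b_\mu$, to the evaluator of $\mu$.
\end{itemize}
We check that the collector's bundles are disjoint. If $\nu$ is a channel, its only non-constant child is the root of another tree. The bundle of that root lies in a palette that the constant children do not use. If $\nu$ has a channel child $\mu$, then its other children are constants, and $S_\mu$ meets the palette of $\nu$ only in $c(\mu)$. In all remaining cases, the bundles consist of candidates of leaves of disjoint subtrees.

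Let the integer $W$ exceed the amount that any of these voters has spent. Each voter gives the rest of her coin to the dump candidate, and gives zero to the candidates that she has not used. The numbers $m$ and $W$ depend only on $R$, and the construction takes polynomial time. In every solution, the evaluator of $\mu$ spends exactly $b_\mu$ on $S_\mu$, and the collector of $\nu$ gives a positive constant to some member of $S_\nu$. This yields $\gamma$.

\emph{Correctness.}
Let $\vex$ be an $\epsilon$-solution, and let $z_\nu$ be the support that the evaluator of $\nu$ gives to $c(\nu)$. Suppose that $\mu$ is a non-constant child of $\nu$. The evaluator of $\mu$ spends exactly $b_\mu$ on $S_\mu$. By faithfulness and~\eqref{eq:solution}, the collector of $\nu$ therefore gives $c(\mu)$ a support within $\epsilon$ of $z_\mu$. In turn, $z_\nu$ is within $\epsilon$ of the appropriate coordinate of $R(\cdot\,;b_\nu)$, applied to the collector's support for $S_\nu$. Thus the numbers $z_\nu$ form a noisy evaluation of each tree.

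For a node $u$, let $z_u\in[0,B]$ be the number at the root of its tree, and put $\zeta_u=\rd_{\tau(u)}(z_u)\in X$. Assign $\beta$ to $u$ if $\zeta_u\in U_\beta$, and assign $\bot$ if $\zeta_u\notin U_\F\cup U_\T$.

Consider an output $w$ of a gate. Let $g$ be the value of the corresponding formula $G_l$ at the numbers $\zeta_u$ of the gate's inputs. By~$(*)$, $\zeta_w$ is within $\rho/2$ of $\rd_{\tau(w)}(\enc_{\tau(w)}(g))$. So by~\eqref{eq:wire}, $w$ is assigned $\beta$ whenever $|g-\beta|\le\eta$. Lemma~\ref{lem:gates}(a) now shows that all NAND gates are satisfied. Parts~(b) and~(c) show the same for PURIFY gates.

If $R$ is scale-invariant, divide all budgets, $\epsilon$ and $\gamma$ by $W$.
\end{proof}

\subsection*{Sequential Rules}

An algorithm needs access to the rule. Call $R$ \emph{effective} if it satisfies two conditions. First, at rational arguments it can be evaluated up to error $2^{-t}$ in time polynomial in $t$ and the size of the arguments. Second, for rational $b$ and $W$, the map $R(\cdot\,;b)$ on $[0,W]^k\setminus\{\vezero\}$ has a Lipschitz constant whose logarithm is polynomially bounded in $k$ and the sizes of $b$ and $W$. Both priority rules are effective.

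\begin{theorem}\label{thm:easy}
For every effective sequential rule, an $\epsilon$-solution can be found in time polynomial in the size of the election and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
By symmetry, let $R$ be forward. Extend it to $\vey=\vezero$ by continuity; the extension is still forward and effective. Let $\Lambda\ge1$ be a common Lipschitz bound, of polynomial size, for the maps that occur in the election. Put $\xi=\epsilon/(3m\Lambda)$. We compute numbers $z_{v,c}\in[0,W]$ for one candidate at a time, in ballot order.

Fix $c$, and let $S$ be the bundle of $v$ that contains $c$. If $S=\{c\}$, put $\pi(v)=v$ and $f_v\equiv b_{v,S}$. Otherwise let $c$ be the $i$-th member of $S$, and put $\pi(v)=\delta(v,S)$ and $f_v(t)=R_i(\vey;b_{v,S})$. Here $\vey$ lists the numbers already computed for $\pi(v)$ on the earlier members of $S$, then $t$, and then zeros. Each $f_v$ is a $\Lambda$-Lipschitz self-map of $[0,W]$. We seek numbers with
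\begin{equation}\label{eq:layer}
|z_{v,c}-f_v(z_{\pi(v),c})|\le\xi\qquad\text{for all } v\in V .
\end{equation}

Every component of the graph of $\pi$ contains exactly one cycle. The composition $f$ of the maps around a cycle is $\Lambda^n$-Lipschitz, and it can be evaluated to polynomially many bits in polynomial time. Run bisection on $[0,W]$, maintaining $f(t)\ge t$ at the left end and $f(t)\le t$ at the right end. At the midpoint, estimate $f(t)-t$ up to error $\xi/4$. Stop if the estimate has absolute value at most $\xi/4$; otherwise the sign is known. Stop also when the interval is shorter than $\xi/(2\Lambda^n+2)$. In either case we have found $t$ with $|f(t)-t|\le\xi/2$.

Starting from $t$, evaluate the maps around the cycle, each up to error $\xi/(2n\Lambda^n)$. Then treat the remaining voters in order of their distance from the cycle. This achieves~\eqref{eq:layer}, and one polynomial bound on the precision suffices for all candidates.

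As $R$ is forward, later candidates do not affect~\eqref{eq:layer}. So in the end $\vez$ satisfies~\eqref{eq:solution} with error $\xi$, and the total of each bundle is within $m\xi$ of its budget. Remove each excess or add each deficit. This gives a solution $\vex$ with $\|\vex-\vez\|_\infty\le m\xi$. Its error in~\eqref{eq:solution} is at most $m\xi+\xi+\Lambda m\xi\le\epsilon$.
\end{proof}

\subsection*{Consequences}

Call a rule \emph{tractable} if, for every fixed $\epsilon>0$, an $\epsilon$-solution can be found in polynomial time.

\begin{corollary}\label{cor:axioms}
Suppose that some problem in PPAD has no polynomial-time algorithm. Then:
\begin{enumerate}
\item No admissible neutral rule is tractable, even on bundles of size at most four.
\item An admissible monotone rule is tractable if and only if it is one of the two priority rules.
\end{enumerate}
\end{corollary}

\begin{proof}
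The first part follows from Observation~\ref{obs:pairs} and Theorem~\ref{thm:hard}. The second follows from Proposition~\ref{prop:priority} and Theorems~\ref{thm:hard} and~\ref{thm:easy}.
\end{proof}

We return to the four notions of~\cite{KKST}, for which $W=1$. The notion (EP) is the proportional rule. In the other three, each delegation also carries a weight $w>0$ and a default vector $\ved\ge\vezero$ with $\|\ved\|_1=b$. The notions (EP-T) and (EP-TI) agree with (EP) whenever $\|\vey\|_1\ge1/w$. The notion (WCC) prescribes $b(\ved+w\vey)/\|\ved+w\vey\|_1$. These three need not be faithful, but they are close enough to a faithful rule.

\begin{corollary}\label{cor:four}
There are constants $m$, $w_0$ and $\epsilon>0$ such that finding an $\epsilon$-solution is PPAD-hard under each of (EP), (EP-T), (EP-TI) and (WCC), with a unit coin, $m$ candidates and bundles of size at most four. This holds for arbitrary defaults and arbitrary weights of at least $w_0$.
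\end{corollary}

\begin{proof}
Take the elections that Theorem~\ref{thm:hard} gives for the proportional rule, with $W=1$, error $\epsilon'\le1$ and constant $\gamma$. Put $w_0=2/(\gamma\epsilon')$ and $\epsilon=\epsilon'/2$. In every solution $\|\vey\|_1\ge\gamma\ge1/w$, so (EP-T) and (EP-TI) coincide with (EP). The response under (WCC) is a convex combination of $b\vey/\|\vey\|_1$ and $\ved$. The coefficient of $\ved$ is $b/(b+w\|\vey\|_1)\le\epsilon'/2$. So an $\epsilon$-solution under any of the four notions is an $\epsilon'$-solution under (EP).
\end{proof}

\section{Generalizations}\label{sec:general}

So far a rule has distinguished candidates only by their order. One might hope to avoid hardness by choosing a different rule for every bundle, for instance by giving each candidate its own weight. One might also tune a rule to the unit coin. Under a uniform Lipschitz bound, neither helps if the members of each pair must share a surplus.

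Let the candidates be drawn from $\mathbb N$, let $W=1$, and put
\[
\mathcal D_k=\{(\vey,b)\in\R_{\ge0}^k\times[0,1] : \|\vey\|_1\le1\}.
\]
A \emph{family of rules} has, for each finite $S\subset\mathbb N$ with $|S|\ge2$, a map $R^S\colon\mathcal D_{|S|}\to\R_{\ge0}^{|S|}$ with $\|R^S(\vey;b)\|_1=b$. Condition~\eqref{eq:solution} uses $R^S$ for the bundle $S$.

\begin{theorem}\label{thm:names}
Suppose that the maps $R^S$ with $|S|\le4$ are faithful and have a common Lipschitz constant. Suppose also that, for some $\sigma>0$,
\[
R^S_i(t,t;3t)\ge(1+\sigma)t\qquad\text{for all pairs } S,\ i\in\{1,2\} \text{ and } t\in(0,1/3].
\]
Then there are a finite set of candidates and a constant $\epsilon>0$ for which finding an $\epsilon$-solution is PPAD-hard, with a unit coin and bundles of size at most four.
\end{theorem}

\begin{proof}
Let $L$ be the Lipschitz constant, and let $N$ be a positive integer. By the Arzel\`a--Ascoli theorem, for each $k\in\{2,3,4\}$ the maps $R^S$ with $|S|=k$ fall into finitely many classes of uniform diameter at most $1/N^2$. By Ramsey's theorem, there is an infinite set $A_N\subseteq\mathbb N$ such that, for each of these $k$, all $k$-subsets of $A_N$ belong to one class. Choose one such subset $S$ for each $k$, and define
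\[
R^{(N)}(\vey;b)=N\cdot R^S(\vey/N;b/N)\qquad\text{for }(\vey,b)\in N\mathcal D_k .
\]
These maps are $L$-Lipschitz, and their entries lie in $[0,b]$. So a subsequence converges uniformly on compact sets, simultaneously for $k=2,3,4$. The limit $R$ is faithful and $L$-Lipschitz, and $R_i(1,1;3)\ge1+\sigma$ for $i=1,2$. Extend it to larger bundles by the proportional rule. By Observation~\ref{obs:pairs}, Theorem~\ref{thm:hard} applies with $k_0=4$. Let $m,W,\epsilon'$ be its constants.

Fix $N\ge\max\{W,4/\epsilon'\}$ such that $R^{(N)}$ is within $\epsilon'/4$ of $R$ on $W\mathcal D_k$ for $k=2,3,4$. For every bundle $S\subset A_N$ of size at most four, the rescaled map $N\cdot R^S(\vey/N;b/N)$ is then within $\epsilon'/2$ of $R$ on that set.

Given a hard election for $R$, rename its candidates, in order, as the first $m$ members of $A_N$. Divide all budgets by $N$, and let each voter add $1-W/N$ to the dump candidate. Take an $\epsilon'/(2N)$-solution of the new election, remove the added amounts, and multiply by $N$. The result is an $\epsilon'$-solution of the original election under $R$.
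\end{proof}

\begin{remark}
One may also allow a small fraction of the voters to violate~\eqref{eq:solution}. Assume the PCP conjecture for PPAD~\cite{BPR}, of which a proof has been announced~\cite{OpenAI}. By~\cite[Theorem~2.2]{FisherPCP}, there is then $\theta>0$ such that satisfying all but a $\theta$ fraction of the gates in Proposition~\ref{prop:pure} is PPAD-hard. In the proof of Theorem~\ref{thm:hard}, each gate owns at most a constant number $K$ of voters. In any solution, a gate is satisfied as soon as its own voters obey~\eqref{eq:solution}. So, under this assumption, Theorem~\ref{thm:hard} holds even if a $\theta/K$ fraction of the voters may divide their budgets arbitrarily.
\end{remark}

\section{Outlook}

Among admissible rules, the computational difficulty of FGLD for CBs has little to do with proportionality. It appears as soon as influence can pass in both directions along the ballot. Unless PPAD is easy, a designer who wants neutrality and a worst-case guarantee must therefore restrict the possible delegations or leave this class of rules. For example, she may give up faithfulness, or let the adjustment of one bundle depend on the whole election.

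Three questions remain open. First, our constants come from compactness and counting, and we have no useful numerical bounds on them. It would be valuable to know which neutral rule permits the smallest error in polynomial time. Second, within the proof of Theorem~\ref{thm:hard}, only Lemma~\ref{lem:restore} needs more than continuity, and we do not know whether the theorem holds for all continuous faithful rules. Third, the hard elections for neutral rules use bundles of size up to four. We do not know whether size three suffices for every admissible neutral rule.

\end{document}
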